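# Removing Edges with a Single Coin: A Simpler Proof of the Reachable Ancestor Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danks's method for learning causal structure from overlapping variable sets rests on one theorem: if $X$ and $Y$ are independent given $\boldsymbol{T}$, then $X$ is not adjacent to any variable with a directed path to $Y$ that avoids $\boldsymbol{T}$. The original proof finds an unblocked trek and infers an association. That inference, which is not proved there, is a case of the completeness theorem for d-separation. We prove the whole theorem in one paragraph, directly from the definitions of the Markov and Faithfulness assumptions, using a distribution with two outcomes. We also show by example how the hypotheses must be read.

## 1 The "Missing Edge" Problem

When several datasets cover overlapping sets of variables, some pairs of variables may never be measured together. Danks [1] observed that a direct causal connection between such a pair can sometimes be excluded anyway, because an independence involving one variable also constrains that variable's ancestors. His Theorem 1 makes this precise, and his SLPR algorithm uses it to skip independence tests. More general procedures for overlapping datasets were developed later [9,10].

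We address two questions:

1. How little is needed to prove the theorem in full? (Section 3.1)
2. Exactly which hypotheses does it require? (Section 3.3)

The only earlier proof we know is the one in [1]. It notes that a forbidden edge would create an unblocked trek, and concludes that the ends of the trek are associated. All of the probabilistic work lies in this last step. Faithfulness yields an association only after one has shown that the graph does not entail the independence. The standard justification is the completeness of d-separation, due to Geiger and Pearl [3] (see also [4]). Their proof isolates an active path, builds a Gaussian covariance matrix on it, and verifies the required independencies and dependence by Gaussian identities. Meek's proof [6] builds a distribution on a singly connected subgraph, propagates dependence by an induction using weak transitivity, and extends the distribution to the full graph. Both proofs shorten when restricted to treks, but these ingredients remain.

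Our proof replaces both the trek and the completeness argument by one coin toss. The distribution involved is not new. Khanna, Ansanelli, Pusey, and Wolfe [5] classify causal structures using distributions in which some variables are perfectly correlated and the rest are constant, and they relate perfect correlation to common ancestry. Related constructions appear in Evans [2], and Zhang et al. [12] copy values along paths in a deterministic setting. The strategy of refuting an entailment with a specially built distribution is that of [3]. Our contribution is the observation that a coin copied to everything its source can reach proves Danks's theorem outright. The proof uses no result from these papers.

## 2 Bayes Nets and Their Assumptions

Let $\boldsymbol{G}$ be a directed acyclic graph over a finite set $\boldsymbol{V}$ of variables. The variables may be discrete or continuous. As usual, each has at least two possible values, and we label two of them 0 and 1. The *tail* of an edge $A \rightarrow B$ is $A$, and each variable counts as its own descendant. We write $X \perp Y \mid \boldsymbol{T}$ for conditional independence, where $X$ and $Y$ are distinct variables outside $\boldsymbol{T}$.

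A distribution $P$ is connected to $\boldsymbol{G}$ by the two standard assumptions [6,7,8]:

**Markov Assumption** In $P$, each variable is independent of its non-parental non-descendants, given its parents.

**Faithfulness Assumption** Every conditional independence that holds in $P$ holds in all distributions that are Markov to $\boldsymbol{G}$.

The only probabilistic fact needed to check the Markov assumption below is that a quantity fixed by the conditioning variables is conditionally independent of everything.

## 3 Removing Edges

### 3.1 The Single-Coin Proof

Fix $\boldsymbol{T}$. Say that $A$ *reaches* $B$ if there is a directed path from $A$ to $B$, possibly of length zero, with none of its variables in $\boldsymbol{T}$. This relation is transitive. The set of *reachable ancestors* of $Y$ is

$$RA(Y,\boldsymbol{T}) = \{Z : Z \text{ reaches } Y\}.$$

**Theorem 1 (Danks).** *Let $P$ be Markov and faithful to $\boldsymbol{G}$, and let $X \perp Y \mid \boldsymbol{T}$ hold in $P$. Then no $Z \in RA(Y,\boldsymbol{T})$ is adjacent to $X$ in $\boldsymbol{G}$.*

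*Proof.* Suppose an edge joins $X$ and such a $Z$. Its tail $S$ reaches both $X$ and $Z$, and hence also $Y$. Toss a fair 0/1 coin, give its value to every variable that $S$ reaches, and set all other variables to 0. This distribution is Markov to $\boldsymbol{G}$: the non-descendants of $S$ are constant, and every variable other than $S$ is either constant or equal to a parent (its predecessor on a path by which $S$ reaches it). But $\boldsymbol{T}$ is constant while $X$ and $Y$ both equal the coin, so $X \perp Y \mid \boldsymbol{T}$ fails in this distribution. This contradicts faithfulness. Q.E.D.

The proof needs no case distinction for the direction of the edge, for a path from $Z$ to $Y$ that passes through $X$, or for the type of the variables. Nothing in the rest of the paper is needed for it.

### 3.2 A Small Example

Suppose the graph contains $X \rightarrow C \rightarrow Y$ and $Z \rightarrow W \rightarrow Y$, and a dataset that omits $Z$ shows that $X \perp Y \mid C$. If either $X \rightarrow Z$ or $Z \rightarrow X$ were also present, then the graph would admit the distribution

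$$X = Z = W = Y = \text{the coin}, \qquad C = 0.$$

The graph would then not entail the observed independence. So faithfulness excludes both edges.

### 3.3 The Scope of the Theorem

**Other conventions for faithfulness.** Faithfulness is sometimes defined relative to a family that excludes deterministic distributions. Adding noise to the construction covers the two usual families. Let $\boldsymbol{D}$ be the set of variables that $S$ reaches, and choose a parent in $\boldsymbol{D}$ for each member of $\boldsymbol{D}\setminus\{S\}$.

- *Positive distributions on finite state spaces.* Generate the variables in causal order by the rules above: toss the coin, copy the chosen parent, or take the value 0. Independently with probability $\varepsilon>0$, let each variable take a uniformly random value instead. The result is positive, and the quantity
$$\Pr(X=Y=1 \mid \boldsymbol{T}=\boldsymbol{0})-\Pr(X=1 \mid \boldsymbol{T}=\boldsymbol{0})\Pr(Y=1 \mid \boldsymbol{T}=\boldsymbol{0})$$
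tends to $1/4$ as $\varepsilon \to 0$. So the independence fails for small $\varepsilon$.
- *Nonsingular Gaussian distributions.* Give each variable an independent standard normal noise term. Let each member of $\boldsymbol{D}\setminus\{S\}$ equal its chosen parent plus its noise, and let every other variable equal its noise. Then $X$ and $Y$ are sums of noise terms from $\boldsymbol{D}$, and both sums include the term for $S$. So $(X,Y)$ is independent of $\boldsymbol{T}$ and $\mathrm{Cov}(X,Y)\geq 1$.

Both distributions are Markov, since each variable is a function of its parents and of randomness that is independent of its non-descendants.

Other authors define faithfulness to mean that every independence in $P$ is a d-separation in $\boldsymbol{G}$. This implies the assumption of Section 2, because every d-separation gives an independence in every Markov distribution [11]. Theorem 1 therefore covers this convention too. Under it, the last step of Danks's proof is true by definition, and the work that we simplify has been moved into the hypothesis.

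**Faithfulness for adjacent pairs is not enough.** The overview in Section 2.1 of [1] words faithfulness as the requirement that adjacent variables be dependent under every conditioning set. That weaker condition is now called Adjacency-Faithfulness [7]. The proof in [1] uses the standard condition, and the theorem is false without it. As in the intransitive chains discussed in [7], take $X \rightarrow Z \rightarrow Y$, where $X$ and $Y$ are independent fair coins and $Z=(X,Y)$. This distribution is Markov, and both adjacent pairs are dependent with or without conditioning on the third variable. Yet $X \perp Y$, and $Z \in RA(Y,\emptyset)$ is adjacent to $X$.

**The ancestor must lie outside $\boldsymbol{T}$.** We have followed the verbal definition of $RA$ in [1], under which the whole path avoids $\boldsymbol{T}$. The displayed formula there restricts only the intermediate variables. On that reading the theorem is false: take a faithful distribution for $X \rightarrow Z \rightarrow Y$ and $\boldsymbol{T}=\{Z\}$.

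**The path must be a path of $\boldsymbol{G}$.** Edge Removal Rule 2 of [1] applies the theorem to directed paths in the pattern (equivalence class of graphs) learned from a subset of the variables. This requires an additional hypothesis. Consider faithful data for

$$Y \rightarrow X \rightarrow W \rightarrow M \leftarrow X'.$$

The pattern over $\{X,X',M\}$ is $X \rightarrow M \leftarrow X'$, and the pattern over $\{Y,W,M\}$ is $Y - W - M$. The first has a directed path from $X$ to $M$, and the second has no edge between $Y$ and $M$. The rule therefore deletes the true edge between $X$ and $Y$. Theorem 1 justifies such a deletion when $X$ reaches $M$ in $\boldsymbol{G}$ itself, avoiding the set that separates $Y$ from $M$. Here that set is $\{W\}$, and the condition fails.

## 4 The Complexity Comparison

Besides Theorem 1, Danks compares worst-case bounds on the number of tests made by SLPR and by the PC algorithm [8]. For completeness we record his calculation, regrouped by variable.

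Let the two datasets have $x,y \geq 1$ unshared variables and $m\geq 1$ shared ones, and put $N=x+y+m$. Their patterns have maximum degrees $a \leq N-1-y$ and $b \leq N-1-x$. Put $c=\min(a+b,\,N-1)$, which incorporates the cap imposed after inequality (5) of [1]. For a true graph of degree $k$, let

$$K=\sum_{i=0}^{k}\binom{N-2}{i}, \qquad K'=\sum_{i=0}^{k-1}\binom{N-3}{i} \leq K.$$

The bound for PC is $N(N-1)K$, and the bound for SLPR is

$$xyK+(ax+by+cm)K' \;\leq\; \big[x(y+a)+yb+mc\big]K \;<\; N(N-1)K.$$

The last step holds because $y+a$ and $c$ are at most $N-1$, while $b<N-1$. This compares the two formulas given in [1]. It does not establish the correctness of SLPR or compare actual running times.

## 5 Conclusion

An edge forbidden by Danks's theorem would allow one coin to be copied to both $X$ and $Y$ while $\boldsymbol{T}$ stays fixed. This observation proves the theorem from the definitions, for discrete and continuous variables alike, without treks or d-separation. In applications to overlapping datasets, the remaining task is to establish that the required directed path exists in the true graph and avoids the separating set.
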